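\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}

\title{\bf A Single Step Response Determines a Positive Lipschitz Diffusivity: Identification of Fickian Crossover in Disproportionation Redox Flow Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that one step response determines the whole concentration dependence of a diffusion coefficient. The separator of a disproportionation redox flow battery is modelled as a one-dimensional Fickian slab, initially free of charged species, whose face concentration is raised instantly and then held constant. The far boundary is either absorbing, as in the battery, or impermeable, as in the classical sorption experiment. For every positive Lipschitz diffusivity, the exact face flux on any initial time interval determines the diffusivity over the full range of the step, the thickness and the type of far boundary. No intermediate concentration is observed, and no smallness, monotonicity or analyticity is assumed. The exponentially small correction to the similarity flux is shown to encode one spectrum of a perturbed Hermite operator, and this one spectrum is shown to determine the operator. The exponential order at which different separators become distinguishable is found exactly. A least-residual estimator converges on compact classes as the noise vanishes; no convergence rate is obtained.
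\end{abstract}

\section{Introduction}
Active species that cross the separator of a redox flow battery discharge it, so long-term prediction of the charge state requires a transport law for the separator. For the disproportionation redox flow battery (DRFB), Ascencio, Smith, Howey and Monroe avoid postulating such a law. Their observers treat the crossover flux as an unknown function, approximated by a chain of integrators \cite{ASHM} or by basis functions \cite{ASMH}, and drive the estimation error into a bounded set. This raises the question of how simple a test can determine the law itself, that is, the diffusivity $a(u)$ as a function of the local concentration $u$.

The simplest test is a step: the charge state of the cell is held fixed, and the current that replaces the crossover loss is recorded. Up to the far boundary condition, this is the sorption experiment of polymer science and the one-step outflow experiment of soil physics. In a half-space it yields a single number, because Boltzmann's similarity solution gives a flux proportional to $t^{-1/2}$ for every $a$ \cite{Crank,Shampine}. The usual remedy is a series of steps of different heights \cite{Crank}. Approximate methods that extract $a$ from one step on a finite slab go back at least to the 1970s \cite{DV,Passioura}, but it does not appear to have been proved that the measured curve determines $a$.

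Rigorous results on nonlinear diffusivities use other data. The one-dimensional uniqueness theory rests on monotonicity arguments for overspecified boundary data \cite{CD,DuChateau,Choulli}. Later single-measurement results recover $a$ on the range of values that is actually observed \cite{EPS1,KR}, and the same requirement appears in battery parameter inference \cite{GBOF}. Another approach uses a whole family of boundary inputs \cite{EPS2}. A step violates this range requirement completely, since the measured face stays at one concentration.

This paper settles the uniqueness question for an ideal step on an initially uniform slab, in the class of all positive Lipschitz diffusivities. The exact flux on any interval $(0,T)$ determines $a$ on the whole range of the step, the thickness $\ell$, and whether the far boundary is absorbing or impermeable (Theorem \ref{t_main}). With $\tau=\ell^2/a(0)$, it is enough to know the integrated flux up to $O(e^{-\tau'/t})$ as $t\to0$ for one $\tau'>\tau$. Knowing it to this accuracy for every $\tau'<\tau$ says nothing about the shape of $a$.

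The information is carried by an echo. The Gaussian tail of the similarity solution is reflected at the far boundary and returns through the diffusion front, where it meets every concentration between the initial and the imposed one. The echo is exponentially small, so it obeys a linear equation to exponential accuracy. Its moments give the Dirichlet spectrum of a perturbed Hermite operator (Theorem \ref{t_echo}). One spectrum does not determine a general perturbation of the harmonic oscillator \cite{MT,CK}. A Lipschitz diffusivity, however, produces a perturbation with Gaussian decay, and for these perturbations one spectrum is shown to suffice (Theorem \ref{t_spec}).

Several tools are borrowed. Inverse spectral theory was applied to linear parabolic equations in \cite{Pierce}. Drawing exact conclusions from exponentially close spectral functions is the idea of the local Borg--Marchenko theorem \cite{Simon}. Playing the zeros of a Wronskian against its growth is the method of \cite{HL,GS}; here it is needed in a borderline case, which is handled by an argument of Carlson type \cite{Boas}. The last step is Krein's uniqueness theorem for strings \cite{DM,KW}.

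\subsection{Notation}
Subscripts $x$ and $t$ denote partial derivatives, except in the crossover flux $Q_x$. For functions of $(\xi,\nu)$, a prime denotes $\partial/\partial\xi$ and a dot denotes $\partial/\partial\nu$. The parameter $n\ge3$ is real. Positive constants $C$ and $\gamma$ may change from line to line. They may depend on the coefficients and on fixed parameters such as $T$, but not on $x,t,\xi,n$ or $\nu$. The symbol $E_n$ stands for a bound of the form $C\exp(Cn^{3/4})$. Complex powers and logarithms take their principal values unless stated otherwise.

\section{Modeling DRFBs}

\subsection{Isothermal Lumped Parameter Model}
Let $z$ and $y$ be the states of charge of the reservoir and of the half-cell. The model of \cite{ASHM} is
\begin{align*}
c_0V_{\rm res}\frac{dz}{dt}=-Q_x-\frac{I}{\mathcal F},\qquad
\epsilon c_0V_{\rm cell}\frac{dy}{dt}=c_0Q\,(z-y)-Q_x-\frac{I}{\mathcal F},
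\end{align*}
where $I$ is the current, $Q$ the flow rate, $c_0$ the total vanadium concentration, $V_{\rm res}$ and $\epsilon V_{\rm cell}$ the liquid volumes, and $\mathcal F$ Faraday's constant. The voltage, corrected for overpotentials, is an invertible function of $y$. If $y$ is held at a value $\bar y$ for $t>0$, these equations give
\begin{align*}
Q_x(t)=-\frac{I(t)}{\mathcal F}+c_0Q(t)\,(z(0^+)-\bar y)\exp\Big(-\int_0^t\frac{Q(s)}{V_{\rm res}}\,ds\Big).
\end{align*}
Thus the holding current measures the crossover flux. In particular, $Q_x=-I/\mathcal F$ when a fresh cell is filled with electrolyte already charged to $\bar y$.

\subsection{Distributed Model for Crossover Flux}
Suppose that the two charged species have the same transport properties, that migration and convection in the separator are negligible, and that comproportionation is instantaneous. Both species then vanish at the mid-plane of the separator, at distance $\ell$ from either face. Let $u$ be the concentration of charged species divided by its value at the face. The step experiment is described by
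\begin{align}
\label{pde}
\begin{split}
&u_t=(a(u)u_x)_x\quad(0<x<\ell),\qquad u(x,0)=0,\qquad u(0,t)=1,\\
&u(\ell,t)=0\ \text{ if }\sigma=+1,\qquad u_x(\ell,t)=0\ \text{ if }\sigma=-1 .
\end{split}
\end{align}
The case $\sigma=+1$ is the DRFB. The case $\sigma=-1$ is sorption by a sheet, or desorption after replacing $u$ by $1-u$. The outputs are the flux and its integral,
\begin{align*}
j(t)=-a(1)u_x(0,t),\qquad J(t)=\int_0^tj(s)\,ds .
\end{align*}
The crossover flux $Q_x$ is $j$ multiplied by the separator area and the face concentration.

\begin{condition}
\label{c_a}
The diffusivity $a:[0,1]\to(0,\infty)$ is Lipschitz continuous.
\end{condition}

\begin{definition}
A separator is a triple $(a,\ell,\sigma)$ with $a$ satisfying Condition \ref{c_a}, $0<\ell<\infty$ and $\sigma=\pm1$. Its diffusion time is $\tau=\ell^2/a(0)$.
\end{definition}

Put $A(u)=\int_0^ua(s)\,ds$ and $v=A(u)$. By the standard theory of uniformly parabolic equations \cite{LSU,Vazquez}, problem \eqref{pde} has a unique solution such that $0\le u\le1$, $v\in C^{2,1}([0,\ell]\times(0,\infty))$ and $u(\cdot,t)\to0$ in $L^1$ as $t\to0$. The comparison principle will be used in the following form. If $u_1,u_2$ solve the differential equation, $v_1\le v_2$ at $x=0$, and either $v_1\le v_2$ or $v_{1,x}\le v_{2,x}$ at $x=\ell$, then $\int_0^\ell(u_1-u_2)^+dx$ is nonincreasing.

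\subsection{Normalized Model and Similarity Solution}
A separator is \emph{normalized} if $\ell=a(0)=1$. If $\hat j$ is the flux of the normalized separator $(a/a(0),1,\sigma)$, then scaling gives
\begin{align}
\label{scale}
j(t)=(\ell/\tau)\,\hat j(t/\tau).
\end{align}

Let $a(0)=1$. The half-space solution is $\bar u(x,t)=U(\xi)$ with $\xi=x/(2\sqrt t)$, where $V=A(U)$ satisfies
\begin{align}
\label{sim}
V''+2\xi\beta V'=0,\qquad \beta(\xi)=\frac1{a(U(\xi))},\qquad U(0)=1,\quad U(\infty)=0 .
\end{align}
Such a profile is classical \cite{Crank,Shampine}. It is obtained, for example, by freezing $\beta$, solving the linear problem and applying Schauder's fixed point theorem.

\begin{definition}
A continuous function $\beta:[0,\infty)\to(0,\infty)$ is an admissible weight if $|\beta(\xi)-1|\le Ce^{-\xi^2}$. Its integrating factor is
\begin{align*}
p(\xi)=\exp\Big(-\xi^2+\int_\xi^\infty2s(\beta(s)-1)\,ds\Big).
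\end{align*}
\end{definition}

For an admissible weight,
\begin{align}
\label{p}
p'=-2\xi\beta p,\qquad |p-e^{-\xi^2}|+|\beta p-e^{-\xi^2}|\le Ce^{-2\xi^2}.
\end{align}

\begin{property}
\label{p_sim}
Under Condition \ref{c_a} with $a(0)=1$, the weight $\beta$ in \eqref{sim} is admissible and determines $a$. There is $K>0$ such that
\begin{align}
\label{tail}
|V-K\erfc\xi|+|(V-K\erfc\xi)'|\le Ce^{-2\xi^2}.
\end{align}
\end{property}

\begin{proof}
By \eqref{sim}, $V'$ is a negative multiple of $\exp(-\int_0^\xi2s\beta\,ds)$, so $U\le Ce^{-\gamma\xi^2}$. Condition \ref{c_a} gives $|\beta-1|\le CU$, and hence $\int_0^\infty s|\beta-1|\,ds<\infty$. It follows that $|V'|$, $U$ and $|\beta-1|$ are all $O(e^{-\xi^2})$. Thus $\beta$ is admissible and $V'=-2Kp/\sqrt\pi$ for some $K>0$. Now \eqref{p} gives \eqref{tail}. Finally, $U'=\beta V'$ implies $U(\xi)=\int_\xi^\infty\beta p\big/\int_0^\infty\beta p$. This function maps $[0,\infty)$ onto $(0,1]$, and $a(U)=1/\beta$.
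\end{proof}

For a general separator, $V$, $\beta$ and $K$ refer to its normalization. By \eqref{scale} its half-space flux is
\begin{align}
\label{cottrell}
\bar j(t)=\mathsf s\,t^{-1/2},\qquad \mathsf s=-\tfrac12\sqrt{a(0)}\,V'(0)>0 .
\end{align}

\section{Diffusivity Identification}
The echo will be tested against similarity solutions of the adjoint linearized equation. These come from the perturbed Hermite equation
\begin{align}
\label{ode}
Z''=2\beta\,(\xi Z'-\nu Z),\qquad\text{equivalently}\qquad -(pZ')'=2\nu\beta pZ .
\end{align}

\subsection{Adjoint Solutions}
In this subsection $\beta$ is any admissible weight.

\begin{lemma}
\label{l_psi}
For each $\nu\in\mathbb C$, equation \eqref{ode} has a unique solution $\psi(\xi,\nu)$ with $\xi^{-\nu}\psi\to1$ and $\psi'=O(\xi^{\re\nu-1})$ as $\xi\to\infty$. These asymptotics are locally uniform in $\nu$. The functions
\begin{align*}
F(\nu)=\psi(0,\nu),\qquad G(\nu)=p(0)\psi'(0,\nu)
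\end{align*}
have the following properties.
\begin{enumerate}
\item[(a)] They are entire of order at most $3/2$, and $F(0)=1$, $G(0)=0$, $F(1)=0$, $G(1)=p(0)$.
\item[(b)] The quotient $G/F$ maps the upper half-plane into itself. The zeros of $F$ are real and simple, and at each of them $\dot FG=-2\int_0^\infty\beta p\psi^2d\xi$.
\item[(c)] If $\nu<1$, then $\psi>0$ on $[0,\infty)$. In particular, the least zero of $F$ is $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta_*=\inf\beta\in(0,1]$. Since $2\beta p=-p'/\xi$,
\begin{align}
\label{pint}
\frac1{p(\xi)}\int_\xi^\infty2\beta p\,ds=\frac1\xi-\frac1{p(\xi)}\int_\xi^\infty\frac p{s^2}\,ds\le\frac1\xi,
\qquad \frac1{p(\xi)}\int_\xi^\infty p\,ds\le\frac1{2\beta_*\xi}.
\end{align}
Fix $\rho\ge1$, put $R^2=4\rho/\beta_*$, and let $|\nu|\le\rho$. The logarithmic derivative $g=\psi'/\psi$ is sought as a solution of
\begin{align*}
g(\xi)=\frac1{p(\xi)}\int_\xi^\infty p\,(g^2+2\nu\beta)\,ds,\qquad \xi\ge R .
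\end{align*}
By \eqref{pint}, the right side maps the ball $\sup_{\xi\ge R}\xi|g|\le2\rho$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point is analytic in $\nu$, and $|g-\nu/\xi|\le C\rho^2\xi^{-3}$. Set $\psi=\xi^\nu\exp\int_\xi^\infty(\nu/s-g)\,ds$ for $\xi\ge R$, and extend it to $[0,R]$ by \eqref{ode}. The Wronskian $p(Z_1'Z_2-Z_1Z_2')$ of two solutions is constant, and it vanishes if both have the stated asymptotics. This gives uniqueness, so $\psi$ is entire in $\nu$.

At $\xi=R$ one has $|\psi|+|\psi'|\le\exp(C\rho^{3/2})$, with $C$ independent of $\rho$. Gronwall's inequality on $[0,R]$ gives a bound of the same form at $\xi=0$. Since $\psi(\xi,0)=1$ and $\psi(\xi,1)=\xi$, part (a) follows.

Multiplying \eqref{ode} by $\bar\psi$ and integrating gives
\begin{align*}
G\bar F=2\nu\int_0^\infty\beta p|\psi|^2d\xi-\int_0^\infty p|\psi'|^2d\xi .
\end{align*}
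Imaginary parts show that the zeros of $F$ are real and that $G/F$ preserves the upper half-plane. Any solution $Z$ depending analytically on $\nu$ satisfies
\begin{align}
\label{lagr}
\big[p(\dot Z'Z-\dot ZZ')\big]'=-2\beta pZ^2 .
\end{align}
By Cauchy's estimate, $\dot\psi$ and $\dot\psi'$ grow at most polynomially. Integrating \eqref{lagr} with $Z=\psi$ therefore completes (b).

If $\nu<1$ and $\psi$ has a last zero $\xi_1\ge0$, then integrating $[p(\xi\psi'-\psi)]'=2(1-\nu)\beta p\xi\psi$ over $(\xi_1,\infty)$ gives $-\xi_1p(\xi_1)\psi'(\xi_1)>0$. This is impossible, which proves (c).
\end{proof}

The zeros $1=\nu_1<\nu_2<\cdots$ of $F$ form the \emph{Dirichlet spectrum} of $\beta$. By Hadamard's theorem,
\begin{align}
\label{had}
F(\nu)=e^{B\nu}\prod_m(1-\nu/\nu_m)e^{\nu/\nu_m},\qquad B\in\mathbb R,\qquad \sum_m\nu_m^{-2}<\infty .
\end{align}

\begin{lemma}
\label{l_count}
The Dirichlet spectrum is infinite, and $\nu_m\le2m+Cm^{3/4}$.
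\end{lemma}

\begin{proof}
For real $\nu$ in a bounded set, the zeros of $\psi(\cdot,\nu)$ are simple and lie in a fixed interval $[0,R]$. Their number in $(0,\infty)$ is zero at $\nu=0$. It can change only at a zero of $F$, and then by at most one. Hence $F$ has at least as many zeros in $(0,\nu]$ as $\psi(\cdot,\nu)$ has in $(0,\infty)$.

For large $\nu$ and $\xi\ge\nu^{1/4}$, \eqref{p} gives $p\le(1+1/\nu)e^{-\xi^2}$ and $\beta p\ge(1-1/\nu)e^{-\xi^2}$. By the Sturm--Picone theorem, $\psi$ vanishes between any two zeros, in this region, of the Hermite polynomial of degree $N=\lfloor\nu\rfloor-2$. That polynomial has $\lfloor N/2\rfloor$ positive zeros, spaced at least $\pi/\sqrt{2N+1}$ apart. At most $C\nu^{3/4}$ of them lie below $\nu^{1/4}$. Thus $F$ has at least $\nu/2-C\nu^{3/4}$ zeros in $(0,\nu]$, which implies the claim.
\end{proof}

For $x\ge0$ and $t>0$, define the test function
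\begin{align}
\label{zeta}
\zeta(x,t)=(2\sqrt t)^{-n}\psi\Big(\frac x{2\sqrt t},-n\Big),\qquad\text{which satisfies}\qquad
\beta\Big(\frac x{2\sqrt t}\Big)\zeta_t+\zeta_{xx}=0 .
\end{align}
A superscript $0$ refers to the weight $\beta\equiv1$. By the uniqueness in Lemma \ref{l_psi},
\begin{align}
\label{zeta0}
\zeta^0(x,t)=\frac1{\Gamma(n)}\int_0^\infty k^{n-1}e^{-kx-k^2t}\,dk,\qquad
F^0(-n)=\frac{\sqrt\pi}{\Gamma((n+1)/2)} .
\end{align}

\begin{lemma}
\label{l_zeta}
The following bounds hold:
\begin{gather}
\label{Fneg}
\big|\log\big(F(-n)/F^0(-n)\big)\big|\le Cn^{3/4},\qquad |G(-n)/F(-n)|\le C\sqrt n,\\
\label{zb}
\zeta+t|\zeta_t|\le E_n\zeta^0,\qquad
|\zeta-\zeta^0|+\sqrt t\,|\zeta_x-\zeta^0_x|\le E_ne^{-x^2/(8t)}\zeta^0 .
\end{gather}
\end{lemma}

\begin{proof}
For $\nu=-n$ one has $\psi>0$ and $p\psi'=-2n\int_\xi^\infty\beta p\psi\,ds<0$. By \eqref{pint}, the function $r=-\psi'/\psi$ therefore satisfies $0<r\le n/\xi$. It solves $r'=r^2+2\beta(\xi r-n)$. If $r$ exceeded $(2n\sup\beta)^{1/2}$ at some point, it would increase from there on, contradicting $r\le n/\xi$. Hence $r\le C\sqrt n$.

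The difference $r-r^0$ vanishes at infinity and satisfies
\begin{align*}
(r-r^0)'=(r+r^0+2\beta\xi)(r-r^0)+2(\beta-1)(\xi r^0-n).
\end{align*}
The coefficient of $r-r^0$ is positive, so $|r-r^0|\le2n\int_\xi^\infty|\beta-1|\,ds\le Cne^{-\xi^2}$. Take the geometric mean of this bound and $|r-r^0|\le C\sqrt n$, and integrate from $\xi$ to infinity. The result is
\begin{align*}
|r-r^0|+|\log(\psi/\psi^0)|\le Cn^{3/4}e^{-\xi^2/2}.
\end{align*}
All the claims follow, because $G/F=-p(0)r(0)$, $\zeta_x=-r\zeta/(2\sqrt t)$ and $\zeta_t=(\xi r-n)\zeta/(2t)$.
\end{proof}

\subsection{Similarity Approximation Error}
For a normalized separator, put $\bar v=A(\bar u)$ and define the echo $w=\bar v-v$. Then $\bar u-u=bw$, where $b=\int_0^1(A^{-1})'(v+\theta w)\,d\theta$ is bounded between positive constants. The error dynamics are
\begin{align}
\label{err}
(bw)_t=w_{xx},\qquad w(0,t)=0,\qquad w_x(0,t)=j-\bar j .
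\end{align}

\begin{lemma}
\label{l_w}
For a normalized separator and $0<\eta<1/10$, there are $t_0\in(0,1/4]$ and $C$ such that, for $0\le x\le1$ and $0<t\le t_0$,
\begin{gather}
\label{wsup}
|w|+\Big|b-\beta\Big(\frac x{2\sqrt t}\Big)\Big|\le Ce^{-1/(16t)},\\
\label{wint}
\int_0^t|w(x,s)|\,ds\le Ce^{-(2-x-2\eta)^2/(4t)},\qquad
\int_0^t|j-\bar j|\,ds\le Ce^{-(2-3\eta)^2/(4t)} .
\end{gather}
\end{lemma}

\begin{proof}
At $x=1$ one has $\bar v>0$ and $\bar v_x<0$, so the comparison principle gives $\sigma w\ge0$. Comparison with a time shift shows that $v$ is nondecreasing in $t$. Let $W=\sigma\int_0^tw\,ds=\int_0^t|w|\,ds$. Integrating \eqref{err} in time gives
\begin{align*}
bW_t=W_{xx},\qquad W(0,t)=W(x,0)=0,\qquad W_x(0,t)=\int_0^t|j-\bar j|\,ds .
\end{align*}
Integration down to $t=0$ is valid in $C^1([0,1])$, because $w$ is bounded and $bw\to0$ in $L^1$. The function $W$ is nonnegative and convex in $x$, and hence nondecreasing in $x$.

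At $x=1$, one has $w=\bar v$ if $\sigma=+1$ and $w_x=\bar v_x$ if $\sigma=-1$. So for $t\le1$, \eqref{tail} gives
\begin{align}
\label{Wbc}
W(1,t)\le Ce^{-1/(4t)}\ \ (\sigma=+1),\qquad W_x(1,t)\le Ce^{-1/(4t)}\ \ (\sigma=-1).
\end{align}
Apply the maximum principle on $[0,1]\times[0,t_1]$ with the barrier $Cxe^{-1/(4t_1)}$. It shows that $W(x,t_1)\le Ce^{-1/(4t_1)}$ for $t_1\le1$.

Now $|\bar v_t|\le C/t$ and $v$ is monotone in $t$. For $0<h\le t/2$ it follows that
\begin{align*}
\frac1h\int_t^{t+h}w\,ds-\frac{Ch}t\le w(x,t)\le\frac1h\int_{t-h}^tw\,ds+\frac{Ch}t .
\end{align*}
Hence $|w|\le Ch/t+Ch^{-1}e^{-1/(6t)}$ for $t\le1/2$. The choice $h=\frac t2e^{-1/(16t)}$ bounds $|w|$ as in \eqref{wsup}. The bound on $b-\beta$ follows because $(A^{-1})'$ is Lipschitz.

By \eqref{wsup} and admissibility, $t_0$ can be chosen so that $b\ge(1-\eta)^2$ on $[\eta,1]\times(0,t_0]$. For $k\ge1$, put
\begin{align*}
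\overline W=C_1\exp\big(k^2t-k-k(1-\eta)^2\big)\cosh\big(k(1-\eta)(x-\eta)\big).
\end{align*}
On this rectangle $b\overline W_t\ge\overline W_{xx}$, and $\overline W_x(\eta,t)=0\le W_x(\eta,t)$. Since $e^{-1/(4t)}\le e^{k^2t-k}$, a constant $C_1$ independent of $k$ makes $\overline W$ and $\overline W_x$ exceed the bounds in \eqref{Wbc} at $x=1$. The maximum principle gives
\begin{align*}
W\le\overline W\le C_1e^{k^2t-k(2-x-\eta)}\qquad(\eta\le x\le1).
\end{align*}
By monotonicity in $x$, $W\le C_1e^{k^2t-k(2-x-2\eta)}$ on all of $[0,1]$. Taking $k=(2-x-2\eta)/(2t)$ proves the first bound in \eqref{wint}. The second follows from convexity, since $W_x(0,t)\le W(\eta,t)/\eta$.
\end{proof}

\begin{theorem}
\label{t_echo}
For every separator and every $T>0$, there is $\gamma>0$ such that, as $n\to+\infty$,
\begin{align}
\label{echo}
\mu(n):=\int_0^T\big(j(t)-\mathsf s\,t^{-1/2}\big)\,t^{-n/2}\,dt
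=\frac{4\sigma K\ell\,\tau^{-n/2}}{(n-1)F(-n)}\,\big(1+O(e^{-\gamma n})\big).
\end{align}
\end{theorem}

\begin{proof}
By \eqref{scale}, the separator may be taken normalized. Fix $\eta=1/100$, and take $t_0$ from Lemma \ref{l_w}. Replacing $T$ by $t_0$ changes $\mu(n)$ by $O(C^n)$. By \eqref{zeta0} and \eqref{Fneg} this is absorbed in the error term, so let $T=t_0$. Call a quantity \emph{negligible} if it is bounded by $E_n(2.02)^{-n}$.

One estimate will be used repeatedly. Suppose that $f\ge0$ and that $\int_0^tf\,ds\le Ce^{-d^2/(4t)}$ for $t\le t_0$, where $d>0$. Integration by parts and the inequality $k^2t+d^2/(4t)\ge kd$ give $\int_0^{t_0}fe^{-k^2t}dt\le C(1+k^2)e^{-kd}$. By \eqref{zeta0},
\begin{align}
\label{neg}
\int_0^{t_0}f(t)\,\zeta^0(x,t)\,dt\quad\text{is negligible whenever } x+d\ge2.02,
\end{align}
uniformly in $x$ and $d$.

Multiply \eqref{err} by $\chi(x,t)=\zeta(x,t)-\sigma\zeta(2-x,t)$ and integrate over $(0,1)\times(0,t_0)$. There is no contribution from $t=0$, by \eqref{wsup} and $\zeta\le F(-n)(2\sqrt t)^{-n}$. The result is
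\begin{align}
\label{green}
\begin{split}
2^{-n}F(-n)\mu(n)={}&\underbrace{\int_0^{t_0}(w_x\chi-w\chi_x)(1,t)\,dt}_{T_1}
+\underbrace{\sigma\int_0^{t_0}(j-\bar j)\,\zeta(2,t)\,dt}_{T_2}\\
&-\underbrace{\int_0^1(bw\chi)(x,t_0)\,dx}_{T_3}
+\underbrace{\int_0^{t_0}\!\!\int_0^1w\,(b\chi_t+\chi_{xx})\,dx\,dt}_{T_4}.
\end{split}
\end{align}

The term $T_2$ is negligible by \eqref{zb}, \eqref{wint} and \eqref{neg}. The term $T_3$ is negligible because $e^{-k^2t_0}\le Ce^{-3k}$ implies $\zeta^0(x,t_0)\le C3^{-n}$.

For $T_4$, equation \eqref{zeta} gives
\begin{align*}
b\chi_t+\chi_{xx}=\Big[b-\beta\Big(\frac x{2\sqrt t}\Big)\Big]\zeta_t(x,t)
-\sigma\Big[b-\beta\Big(\frac{2-x}{2\sqrt t}\Big)\Big]\zeta_t(2-x,t).
\end{align*}
The first bracket is $O(e^{-1/(16t)})$. By admissibility, so is the second when $x\ge1/2$. Since $\zeta^0$ decreases in $x$, these contributions are at most $E_ne^{-1/(20t)}\zeta^0(x,t)$. Apply \eqref{neg} with $f=|w|e^{-1/(20t)}$ and $d^2=(1.98-x)^2+1/5$. The sum $x+d$ increases with $x$ and exceeds $2.02$ at $x=0$, so these contributions are negligible. When $x\le1/2$, the second term is at most $E_nt^{-1}\zeta^0(3/2,t)$. There \eqref{wint} and integration by parts give $\int_0^t|w|s^{-1}ds\le Ce^{-1/(4t)}$, so \eqref{neg} applies at the point $3/2$ with $d=1$. Thus $T_4$ is negligible.

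The choice of $\chi$ removes the unknown boundary value from $T_1$:
\begin{align*}
T_1=-2\int_0^{t_0}(\bar v\,\zeta_x)(1,t)\,dt\ \ (\sigma=+1),\qquad
T_1=2\int_0^{t_0}(\bar v_x\,\zeta)(1,t)\,dt\ \ (\sigma=-1).
\end{align*}
Replace $\bar v$ by $K\erfc(x/(2\sqrt t))$ and $\zeta$ by $\zeta^0$. By \eqref{tail} and \eqref{zb}, the integrand changes by at most $E_nt^{-1/2}e^{-3/(8t)}\zeta^0(1,t)$. The resulting error is negligible by \eqref{neg} with $d^2=3/2$. Extending the integral to $t=\infty$ costs at most
\begin{align*}
\frac C{\Gamma(n)}\int_0^\infty k^{n-3}(1+k)e^{-k^2t_0}dk\le C3^{-n}.
\end{align*}
Finally, $\int_0^\infty e^{-k^2t}\erfc(x/(2\sqrt t))\,dt=k^{-2}e^{-kx}$. In both cases, up to negligible terms,
\begin{align*}
T_1=\frac{2\sigma K}{\Gamma(n)}\int_0^\infty k^{n-2}e^{-2k}dk=\frac{4\sigma K}{n-1}\,2^{-n}.
\end{align*}
Substitution in \eqref{green} proves \eqref{echo}.
\end{proof}

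\subsection{Uniqueness from One Spectrum}
Let $\beta_1,\beta_2$ be admissible weights. Let $S_i(\xi,\nu)$ solve \eqref{ode} for $\beta_i$, with $S_i(0)=0$ and $p_i(0)S_i'(0)=1$. The mixed Wronskian
\begin{align*}
\mathcal W=p_1S_1'S_2-p_2S_2'S_1
\end{align*}
is entire in $\nu$, vanishes at $\xi=0$, and satisfies
\begin{align}
\label{Wr}
\mathcal W'=(p_1-p_2)S_1'S_2'-2\nu(\beta_1p_1-\beta_2p_2)S_1S_2 .
\end{align}
For $\nu=\alpha+i\omega$ with $\alpha>0$, define
\begin{align*}
\Lambda(\nu)=\omega\arg\nu-\alpha\log(|\nu|/\alpha).
\end{align*}
Then $|\Lambda(\nu)|\le C|\nu|$ and $\partial\Lambda/\partial\alpha=-\log(|\nu|/\alpha)\le0$.

\begin{lemma}
\label{l_H}
Locally uniformly in $\re\nu\ge3/4$, one has $S_i=O(e^{\xi^2}\xi^{-1-\re\nu})$ as $\xi\to\infty$, and the limit $H(\nu)=\lim_{\xi\to\infty}\mathcal W(\xi,\nu)$ exists. In this half-plane $\log|H(\nu)|\le C|\nu|$, and
\begin{align}
\label{Hb}
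\log|H(\nu)|\le\Lambda(\nu)+C\sqrt{|\nu|}\qquad\text{if }|\arg\nu|\ge\pi/4 .
\end{align}
\end{lemma}

\begin{proof}
Set $\xi_0=0$ if $|\arg\nu|\ge\pi/4$, and $\xi_0=2\sqrt{|\nu|}$ otherwise. For $\xi\ge\xi_0$, put $\kappa=\sqrt{\xi^2-2\nu}$. There $|\kappa|^2$ is comparable to $\xi^2+|\nu|$, and $\re\kappa\ge|\kappa|\cos(3\pi/8)$.

Drop the index $i$ and set $Y_\pm=S'-(\xi\mp\kappa)S$ and $Y=\max(|Y_+|,|Y_-|)$. Then $|S'|+|\kappa S|\le CY$, and \eqref{ode} becomes
\begin{align*}
Y_\pm'=(\xi\pm\kappa)Y_\pm-(1\mp\kappa')S+2(\beta-1)(\xi S'-\nu S).
\end{align*}
The last term is at most $Ce^{-\xi^2}|\kappa|Y$ in modulus. In the equation for $Y_+$,
\begin{align*}
|1-\kappa'|=\frac{2|\nu|}{|\kappa|\,|\kappa+\xi|}\le\frac{2|\nu|}{|\kappa|^2}.
\end{align*}
In the equation for $Y_-$, one has $|1+\kappa'|\le C$. The arithmetic--geometric mean inequality then gives $|(1+\kappa')S|\le(2\re\kappa+C|\kappa|^{-3})Y$. Hence, almost everywhere,
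\begin{align*}
Y'\le\big(\xi+\re\kappa+C|\nu||\kappa|^{-3}+Ce^{-\xi^2}|\kappa|\big)Y .
\end{align*}
The last two terms in the bracket have integral at most $C\sqrt{|\nu|}$. Therefore
\begin{align}
\label{Y}
e^{-2\xi^2}Y(\xi)^2\le Y(\xi_0)^2\,e^{C\sqrt{|\nu|}+\Phi(\xi)},\qquad
\Phi(\xi)=2\int_{\xi_0}^\xi(\re\kappa(s)-s)\,ds .
\end{align}

For $\xi\ge3|\nu|$ one has $\kappa-\xi=-\nu/\xi+O(|\nu|^2\xi^{-3})$, and so
\begin{align*}
e^{\Phi(\xi)}\le Ce^{\max\Phi}\big(\xi/(3|\nu|)\big)^{-2\alpha}.
\end{align*}
This gives the asserted bound on $S_i$. By \eqref{p} and \eqref{Wr}, $|\mathcal W'|\le Ce^{-2\xi^2}Y_1Y_2$. Since $2\alpha\ge3/2$, the integral of $\mathcal W'$ converges locally uniformly, and
\begin{align}
\label{Hint}
|H(\nu)-\mathcal W(\xi_0,\nu)|\le C|\nu|\,Y_1(\xi_0)Y_2(\xi_0)\,e^{C\sqrt{|\nu|}+\max\Phi}.
\end{align}

If $|\arg\nu|<\pi/4$, Gronwall's inequality gives $|S'|+\sqrt{|\nu|}\,|S|\le e^{C|\nu|}$ on $[0,\xi_0]$. For $\xi\ge\xi_0$ one has $|\arg(\kappa+\xi)|\le\pi/12$, so $\kappa-\xi=-2\nu/(\kappa+\xi)$ has negative real part. Thus $\Phi\le0$ and $\log|H|\le C|\nu|$.

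If $|\arg\nu|\ge\pi/4$, then $Y_i(0)=1/p_i(0)$, and differentiation verifies that
\begin{align*}
\Phi(\xi)=\re\Big[\xi(\kappa-\xi)-\nu\log\frac{\kappa+\xi}{\kappa-\xi}\Big].
\end{align*}
The logarithm is continuous because $\kappa$ is never real. As $\Phi'(0)>0$ and $\Phi\to-\infty$, the maximum is attained at a point where $\kappa=\xi+i\lambda$ with $\lambda$ real. Squaring gives $\lambda^2=2\alpha$ and $\xi\lambda=-\omega$. At this point $(\kappa+\xi)/(\kappa-\xi)=\nu/\alpha$, so
\begin{align*}
\max\Phi=-\re\big(\nu\log(\nu/\alpha)\big)=\Lambda(\nu).
\end{align*}
Now \eqref{Hint} gives \eqref{Hb}.
\end{proof}

Along vertical lines $\Lambda(\nu)\sim\pi|\nu|/2$. This is exactly the growth of $\cos(\pi\nu/2)$, whose zeros have the density provided by Lemma \ref{l_count}, so Carlson's theorem does not apply directly. The logarithmic term in $\Lambda$ supplies the missing margin.

\begin{lemma}
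\label{l_zero}
If $\beta_1$ and $\beta_2$ have the same Dirichlet spectrum, then $H\equiv0$.
\end{lemma}

\begin{proof}
At $\nu=\nu_m$ one has $S_i=\psi_i/G_i(\nu_m)$. These functions and their derivatives grow polynomially, so $H(\nu_m)=0$.

Let $\pi/3\le\vartheta<\pi/2$ and $L_\vartheta=\vartheta\tan\vartheta+\log\cos\vartheta$. On the rays $\arg z=\pm\vartheta$,
\begin{align*}
\Lambda(1+z)\le\Lambda(z)=L_\vartheta\re z,
\end{align*}
and $|\arg(1+z)|\ge\pi/4$ once $|z|\ge3$. By Lemma \ref{l_H}, there is $C_2$ \emph{independent of} $\vartheta$ such that
\begin{align*}
h(z)=H(1+z)\exp\big(-L_\vartheta z-C_2\sqrt z-C_2\big)
\end{align*}
has modulus at most $1$ on both rays. The function $h$ is of exponential type, and the sector between the rays has opening less than $\pi$. The Phragm\'en--Lindel\"of principle gives $|h|\le1$ in the sector.

Put $q=\pi/(2\vartheta)\in(1,3/2]$, so that $z\mapsto z^q$ maps the sector onto a half-plane. Fix $x>0$ and let $z_m=\nu_m-1$. Dividing $h$ by Blaschke factors and using Lemma \ref{l_count},
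\begin{align*}
\log|h(x)|\le\sum_{z_m>x}\log\frac{z_m^q-x^q}{z_m^q+x^q}
\le-2x^q\sum_{z_m>x}\big(2m+Cm^{3/4}\big)^{-q}\le-\frac x{q-1}+C(x).
\end{align*}
Here $C(x)$ is independent of $q$. Indeed, $(2m+Cm^{3/4})^{-q}\ge(2m)^{-q}-Cm^{-5/4}$, while $\sum_{m\ge1}m^{-q}\ge1/(q-1)$ and $2(x/2)^q=x+O(q-1)$.

Since $\vartheta\tan\vartheta\le\vartheta/(\pi/2-\vartheta)=1/(q-1)$, the terms of order $1/(q-1)$ cancel:
\begin{align*}
\log|H(1+x)|\le x\log\cos\vartheta+C(x).
\end{align*}
Letting $\vartheta\to\pi/2$ gives $H(1+x)=0$ for every $x>0$, and hence $H\equiv0$.
\end{proof}

\begin{lemma}[Krein]
\label{l_krein}
Let $M$ be continuous and strictly increasing on $[0,\infty)$, with $M(0)=0$. For $\lambda>0$, let $f_\lambda$ be the positive nonincreasing solution of $d(df/dX)=\lambda f\,dM$ on $[0,\infty)$ with $f_\lambda(0)=1$. Then the function $\lambda\mapsto(df_\lambda/dX)(0)$ determines $M$.
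\end{lemma}

\begin{proof}
This is a special case of the uniqueness part of Krein's correspondence between strings and their characteristic functions \cite{DM,KW}.
\end{proof}

\begin{theorem}
\label{t_spec}
Two admissible weights with the same Dirichlet spectrum are equal.
\end{theorem}

\begin{proof}
By \eqref{had}, $F_1/F_2=e^{B\nu}$ for a real $B$, and \eqref{Fneg} forces $B=0$. Write $F=F_1=F_2$.

Fix $\nu=\nu_m\ge1$. By Lemmas \ref{l_H} and \ref{l_zero}, $\mathcal W(\xi,\cdot)\to0$ uniformly on the disc of radius $1/4$ about $\nu_m$. Hence, as $\xi\to\infty$,
\begin{align}
\label{Wdot}
\dot{\mathcal W}=p_1\dot S_1'S_2-p_2\dot S_2'S_1+p_1S_1'\dot S_2-p_2S_2'\dot S_1\longrightarrow0 .
\end{align}
Cauchy's estimate on the same disc gives $\dot S_i=O(e^{\xi^2}\xi^{-\nu_m-3/4})$. Also $S_i=\psi_i/G_i$, so $S_i'=O(\xi^{\nu_m-1})$. Every product $p_iS_i'\dot S_l$, with $i,l\in\{1,2\}$, therefore tends to zero. Integrating \eqref{lagr} with $Z=S_i$ and using Lemma \ref{l_psi}(b),
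\begin{align*}
p_i\dot S_i'S_i\longrightarrow-2\int_0^\infty\beta_ip_iS_i^2\,d\xi=\frac{\dot F(\nu_m)}{G_i(\nu_m)} .
\end{align*}
Since $S_2/S_1\to G_1/G_2$, relation \eqref{Wdot} reads $\dot F/G_2-\dot F/G_1=0$. Thus $G_1(\nu_m)=G_2(\nu_m)$ for every $m$.

The functions $G_i/F$ are real meromorphic, preserve the upper half-plane, and have the same poles and residues. By the Nevanlinna representation their difference is affine. It vanishes at $\nu=0$ and is $O(\sqrt n)$ at $\nu=-n$ by \eqref{Fneg}. So $G_1\equiv G_2$, and evaluation at $\nu=1$ gives $p_1(0)=p_2(0)$.

For each weight, introduce
\begin{align*}
X=\int_0^\xi\frac{ds}{p_i}\in[0,\infty),\qquad M_i(X)=2\int_0^\xi\beta_ip_i\,ds .
\end{align*}
By \eqref{ode} and Lemma \ref{l_psi}(c), the function $f_\lambda$ of Lemma \ref{l_krein} is $\psi_i(\cdot,-\lambda)/F(-\lambda)$. Its derivative at $X=0$ is $G_i(-\lambda)/F(-\lambda)$. Hence $M_1=M_2=M$.

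It remains to recover the coordinate $\xi$. As a function of $X$, it satisfies $d\xi/dX=p_i$, and therefore solves
\begin{align*}
d(d\xi/dX)=-\xi\,dM,\qquad \xi(0)=0,\qquad (d\xi/dX)(0)=p_i(0).
\end{align*}
This linear initial value problem is the same for both weights. Thus $p_1=p_2$, and \eqref{p} gives $\beta_1=\beta_2$.
\end{proof}

\subsection{Uniqueness from One Step Response}

\begin{theorem}
\label{t_main}
Let $(a_i,\ell_i,\sigma_i)$, $i=1,2$, be separators, so that each $a_i$ is positive and Lipschitz on $[0,1]$. Let $j_i$ and $J_i$ be their outputs in the experiment \eqref{pde}, and let $\tau_i=\ell_i^2/a_i(0)$.
\begin{enumerate}
\item[(a)] If $j_1=j_2$ on some interval $(0,T)$, then
\begin{align*}
a_1=a_2\ \text{ on }[0,1],\qquad \ell_1=\ell_2,\qquad \sigma_1=\sigma_2 .
\end{align*}
The same holds if only $J_1(t)-J_2(t)=O(e^{-\tau'/t})$ as $t\to0$ for some $\tau'>\tau_1$.
\item[(b)] The threshold $\tau_1$ cannot be lowered. Given the first separator, any $a$ satisfying Condition \ref{c_a} and either sign $\sigma_2$, there are a constant multiple $a_2$ of $a$ and a thickness $\ell_2$ such that $J_1(t)-J_2(t)=O(e^{-\tau'/t})$ for every $\tau'<\tau_1$.
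\end{enumerate}
\end{theorem}

\begin{proof}
(a) It suffices to treat the weaker hypothesis. By \eqref{wint}, $J_i(t)/(2\sqrt t)\to\mathsf s_i$ as $t\to0$, so $\mathsf s_1=\mathsf s_2$. Fix $T>0$ in \eqref{echo}. Integration by parts gives
\begin{align*}
|\mu_1(n)-\mu_2(n)|\le C^n+Cn\int_0^\infty e^{-\tau'/t}t^{-n/2-1}dt=C^n+Cn\,(\tau')^{-n/2}\Gamma(n/2).
\end{align*}
On the other hand, Theorem \ref{t_echo}, \eqref{zeta0} and \eqref{Fneg} give
\begin{align*}
\mu_i(n)=\sigma_i\,\tau_i^{-n/2}\,\Gamma(n/2)\exp\big(O(n^{3/4})\big).
\end{align*}
Since $\tau'>\tau_1$, it follows that $\mu_2/\mu_1=1+O(e^{-\gamma n})$. This forces $\sigma_1=\sigma_2$ and $\tau_1=\tau_2$. A second use of Theorem \ref{t_echo} yields
\begin{align}
\label{ratio}
F_1(-n)/F_2(-n)=C_0\big(1+O(e^{-\gamma n})\big),\qquad C_0=K_1\ell_1/(K_2\ell_2).
\end{align}

Let $g(z)=\log\big(F_1(-z)/(C_0F_2(-z))\big)$ on the sector $|\arg z|\le3\pi/4$, with the analytic branch that is real for $z>0$. In this sector $|z+\nu_m|\ge\nu_m/\sqrt2$ for the zeros of either function. By \eqref{had}, $d^2g/dz^2$ is bounded there, and hence so is $g(z)/(1+z)^2$. Therefore
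\begin{align*}
f(z)=g(z^{3/2})/(1+z^{3/2})^2
\end{align*}
is bounded and analytic in the right half-plane, and continuous on its closure. By \eqref{ratio}, it decays faster than every exponential on the positive axis.

For any $L>0$, the Phragm\'en--Lindel\"of principle in the two quadrants shows that $e^{Lz}f(z)$ is bounded. Its modulus is then at most its supremum on the imaginary axis, which does not depend on $L$. Letting $L\to\infty$ gives $f\equiv0$. Thus $F_1=C_0F_2$, and the two Dirichlet spectra coincide.

Theorem \ref{t_spec} gives $\beta_1=\beta_2$. By Property \ref{p_sim} and its proof, the normalized diffusivities $a_i/a_i(0)$ and the profiles $V_i$ coincide. Then $\mathsf s_1=\mathsf s_2$ and \eqref{cottrell} give $a_1(0)=a_2(0)$. Finally, $\tau_1=\tau_2$ gives $\ell_1=\ell_2$.

(b) By \eqref{cottrell}, the multiple can be chosen so that $\mathsf s_2=\mathsf s_1$. Then choose $\ell_2$ so that $\tau_2=\tau_1$. For every small $\eta>0$, \eqref{scale} and \eqref{wint} give
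\begin{align*}
J_i(t)-2\mathsf s_1\sqrt t=O\big(e^{-(2-3\eta)^2\tau_1/(4t)}\big),\qquad i=1,2,
\end{align*}
which proves the claim.
\end{proof}

If the constant factor between $Q_x$ and $j$ is unknown, the record still determines $a/\ell^2$ and $\sigma$. Indeed, by \eqref{scale}, multiplying $j$ by $\lambda>0$ has the same effect as replacing $(a,\ell)$ by $(\lambda^2a,\lambda\ell)$.

\subsection{Least-Residual Estimation Approach}
For $L>1$, let $\mathcal K_L$ be the set of separators for which $a$ and $\ell$ take values in $[1/L,L]$ and the Lipschitz constant of $a$ is at most $L$. This set is compact for the distance $\|a_1-a_2\|_\infty+|\ell_1-\ell_2|+|\sigma_1-\sigma_2|$.

\begin{corollary}
Fix $L>1$ and $T>0$. Suppose that the true separator lies in $\mathcal K_L$, and that the measured record $J^\delta$ satisfies $\sup_{[0,T]}|J^\delta-J|\le\delta$. Let $\hat J$ denote the output of a candidate separator. Then $\sup_{[0,T]}|\hat J-J^\delta|$ attains its minimum over $\mathcal K_L$. The distance from any minimizer to the true separator tends to zero as $\delta\to0$, uniformly over the true separator and the noise.
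\end{corollary}

\begin{proof}
The first step is continuity of the map from separators to $J\in C([0,T])$. Rescaling $x$ reduces this to two separators with $\ell=1$ and the same $\sigma$. Put $\varepsilon=\|A_1-A_2\|_\infty$ and $D=\int_0^t(v_1-v_2)\,ds$. Then $D_{xx}=u_1-u_2$ and $|D_t-\tilde aD_{xx}|\le\varepsilon$, where $\tilde a>0$ is the mean of $a_1$ between $u_2$ and $u_1$. Also $|D(0,t)|\le\varepsilon t$, and the far boundary condition is homogeneous. The maximum principle gives $|D|\le\varepsilon t$. Since $|D_{xx}|\le1$, Taylor's formula yields
\begin{align*}
|J_1(t)-J_2(t)|=|D_x(0,t)|\le2\varepsilon T/h+h/2\qquad(0<h\le1,\ t\le T).
\end{align*}
So the map is continuous, and a minimizer exists by compactness. By Theorem \ref{t_main} the map is injective, and hence has a uniformly continuous inverse on the image of $\mathcal K_L$. Every minimizer satisfies $\sup_{[0,T]}|\hat J-J|\le2\delta$, which completes the proof.
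\end{proof}

\section{Analytical Example}
The constants in Theorem \ref{t_echo} can be checked on the linear separator $a\equiv1$, $\ell=1$, for which $K=1$ and $F=F^0$. The method of images gives
\begin{align*}
j(t)=\frac1{\sqrt{\pi t}}\Big(1+2\sum_{m\ge1}\sigma^me^{-m^2/t}\Big).
\end{align*}
The term $m=1$ is the first echo, and the later terms contribute a relative error $O(2^{-n})$ to $\mu(n)$. Thus
\begin{align*}
\mu(n)=\frac{2\sigma}{\sqrt\pi}\,\Gamma\Big(\frac{n-1}2\Big)\big(1+O(2^{-n})\big)
=\frac{4\sigma}{(n-1)F^0(-n)}\big(1+O(2^{-n})\big),
\end{align*}
in agreement with \eqref{echo}. The Dirichlet spectrum is $1,3,5,\dots$. By Theorem \ref{t_main}, no nonconstant positive Lipschitz diffusivity reproduces this classical curve on an initial time interval, whatever the thickness.

\section{Concluding Remarks}
For a one-dimensional Fickian separator with a positive Lipschitz diffusivity, one ideal step from a uniform state determines the transport law over the whole range of the step, together with the thickness. The same theorem covers the classical sorption and desorption experiments on a sheet.

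Two of the assumptions cannot be dropped. If the thickness is infinite, the flux is exactly \eqref{cottrell}. If $a$ may vanish at $u=0$, as for $a(u)=u^m$ with $m\ge1$, the front moves at finite speed \cite{Vazquez}, and a short record again contains only one number.

The result concerns identifiability, and no stability rate has been proved. Theorem \ref{t_main}(b) shows that very short records are exponentially ill-conditioned, so a practical test should last at least on the order of the diffusion time. Steps with a finite rise time, migration in the separator, and open-circuit tests in which the face concentration drifts are not covered.

\end{document}
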